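# Exponential Lower Bounds for Nonparametric Link Prediction in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Chakrabarti and Jordan (2012) proposed a model for a sequence of graphs on $n$ nodes, together with a consistency theorem for predicting the next graph. We determine how long the sequence must be for such a guarantee to hold at a prescribed time, uniformly over link functions and initial graphs. Consider undirected graphs with conditionally independent links, and take as features logarithmically binned common neighbors and last-link times over a window $8\le p\le\log n$. The number of snapshots needed is then $\Theta(p)^{(1+o(1))\binom n2}$. The lower bound holds for every predictor, even when only one bit of the link function is unknown. We also treat link functions that use the unbinned pair features alone and are bounded away from 0 and 1. For these, the number needed lies between $\exp(n/\mathrm{polylog}\,n)$ and $\exp(O(n))$.

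## 1. Introduction

A predictor of links in an evolving network has to learn from a single sequence of snapshots. Since there are $2^{\binom n2}$ graphs on $n$ nodes, it cannot afford to learn a separate transition law for each one. Sarkar et al. (2012) therefore let the probability of a link depend only on a few features of the pair and on a histogram, or *datacube*, describing a neighborhood. Their consistency theorem assumes nothing about the initial graph or the speed of mixing. It concerns the limit of many snapshots with $n$ fixed, and so leaves open how much data the reduction to features saves.

We show that under these assumptions it saves almost nothing in the exponent. The features limit what the predictor must learn, but they barely limit what the network can remember. A simple rule based on common neighbors and last-link times can run a counter that uses nearly every pair of nodes as a digit. When the counter overflows, nearly every pair acquires a feature value that has never been observed.

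We prove the following for undirected graphs with conditionally independent links and a window $8\le p\le\log n$. Write $N=\binom n2$.

(1) *Lower bound for binned features:* With the features used in the experiments of Sarkar et al., no predictor asymptotically beats the constant guess $1/2$ in the worst case until it has $(p/4-1)^{(1-o(1))N}$ snapshots. The base improves to $p/2-1$ when $p$ is a power of two, and is always at least 3. The proof uses two explicit link functions that ignore the datacube.

(2) *Lower bound under noise:* Suppose all link probabilities lie in $[1/2-\delta,1/2+\delta]$ for a fixed $\delta\in(0,1/2)$, and depend only on the exact number of common neighbors. Then $\exp(n/\mathrm{polylog}\,n)$ snapshots are still necessary.

(3) *Nearly matching upper bounds:* A frequency estimator succeeds with $(p+1)^{(1+o(1))N}$ snapshots in the binned model, for arbitrary dependence on the datacube. It succeeds with $\exp(O(n))$ snapshots in the noisy model without datacubes. From a stationary start, quasipolynomially many snapshots suffice in the binned model.

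Section 2 defines the model. Sections 3 and 4 prove the lower bounds, and Section 5 proves the upper bounds. Sections 6 and 7 discuss earlier work and the scope of the results.

## 2. Model and Risk

Let $Y_t(e)$ indicate whether the pair $e=\{i,j\}$ is linked in the graph $G_t$. Let $\mathrm{cn}_t(e)$ be its number of common neighbors in $G_t$, which we call its *count*. Its *age* $\ell_t(e)$ is the least $a\in\{1,\dots,p\}$ with $Y_{t+1-a}(e)=1$, or $\infty$ if there is none. The feature vector is $s_t(e)=(\mathrm{cn}_t(e),\ell_t(e))$. *Binned* features record each coordinate only up to the classes $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots,\{\infty\}$.

The datacube $d_t(i)$ has two entries for each feature value $s$. The first is the number of pairs in the two-hop neighborhood of $i$ in $G_{t-1}$ that had features $s$ at time $t-1$. The second is the number of those pairs linked at time $t$. The *context* of $e=\{i,j\}$, with $i<j$, is $\psi_t(e)=(s_t(e),d_t(i))$. Given the past, links are drawn independently with

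$$Y_{t+1}(e)\sim\mathrm{Bernoulli}\big(g(\psi_t(e))\big),\qquad t\ge0 .$$

The *start* $(G_{-p},\dots,G_0)$ has an arbitrary distribution. This is the undirected form of the model of Sarkar et al., with conditional independence made explicit.

FUNCTION CLASSES. The class $\mathcal G_{\rm bin}$ uses binned features and contains all link functions $g$. The class $\mathcal G_\delta$, for fixed $0<\delta<1/2$, uses exact features. It contains all functions of $s_t(e)$ alone with values in $[1/2-\delta,1/2+\delta]$. For this class we take the context to be $s_t(e)$.

RISK. A predictor sees $G_{-p},\dots,G_T$ and outputs a number $\hat g_e$ for each pair. The minimax risk is

$$R_T(\mathcal G)=\inf_{\hat g}\ \sup_{g\in\mathcal G,\ \text{start}}\ \frac1N\sum_e E\big(\hat g_e-g(\psi_T(e))\big)^2 .$$

Guessing $1/2$ has risk at most $1/4$ on $\mathcal G_{\rm bin}$ and at most $\delta^2$ on $\mathcal G_\delta$. The *number of snapshots needed*, $T^*(\mathcal G)$, is the least $T\ge1$ at which $R_T$ is at most half of this trivial bound. Throughout, $n\to\infty$ and $8\le p\le\log n$.

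## 3. Lower Bound for Binned Features

Let $P$ be the largest power of two not exceeding $p$, and put $q=P/2-1\ge3$. For $\theta\in\{0,1\}$ define

$$
g_\theta(c,\ell)=\begin{cases}
0&\ell=\infty,\\
1&\ell<\infty,\ 4\le c\le7,\\
\theta&\ell<\infty,\ 16\le c\le31,\\
I\{\ell\ge P\}&\text{otherwise.}
\end{cases}\tag{1}
$$

Both functions belong to $\mathcal G_{\rm bin}$. Call a pair *live* if its age is finite. Under (1), a live pair ordinarily links once every $P$ steps, and a count between 4 and 7 makes it link early. A pair that is not live never links. Call a count *neutral* if it lies outside $[4,7]\cup[16,31]$.

**Theorem 3.1** (Binned features). *There is $N'=(1-o(1))N$ such that*

$$R_T(\mathcal G_{\rm bin})\ge\frac{N'}{4N}=\frac14-o(1)\qquad\text{for every }1\le T\le q^{N'}.$$

*This holds even if the predictor knows that $g\in\{g_0,g_1\}$.*

*Proof.* Lemma 3.3 gives a run and a time $\tau\ge q^{N'}$ with two properties. No live pair has a count in $[16,31]$ before time $\tau$, and $N'$ live pairs have count 16 at time $\tau$. Take as the start the window of this run that ends at $\tau-T$. The observations are then the same under $g_0$ and $g_1$, while the target equals $\theta$ on $N'$ pairs. Average over $\theta$ and use $(x^2+(1-x)^2)/2\ge1/4$. □

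We now build the run. Time is divided into *periods* of length $P$, and the *slot* of time $t$ is $t\bmod P$. Only the pairs listed below are live. A *wire of slot $s$* is a pair that is meant to be linked exactly in slot $s$.

MEMORY. Let $m\ge33$ be odd, and take $m^2$ nodes called *points*, indexed by $(x,y)\in\mathbb Z_m^2$. A *line* is a level set of one of $x$, $y$, $x+y$, $x-y$. Each point is on four lines. Two points share at most one line, because $m$ is odd. Two points that share no line form a *memory pair*. The number of memory pairs is

$$N'=m^2(m-1)(m-3)/2 .$$

A memory pair has *value* $v\in\{1,\dots,q\}$ if its most recent link was in slot $2v$.

GATES. There is one *hub* $h$. Every point, gate and bias node $u$ forms a live pair $\{h,u\}$, called its *spoke*. We say that $u$ *fires* when its spoke is linked. The count of the spoke of $u$ is thus the number of current neighbors of $u$ that fire.

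The gates form a circuit with layers arranged in a cycle $\mathbb Z_L$, where $P$ divides $L$. Gates in layer $j$ have slot $j\bmod P$. An ordinary gate is an OR or a NOR of at most two gates in the preceding layer. A gate of slot $s$ has:

- wires of slot $s-1$ to its inputs;
- wires of slot $s-1$ to three private bias nodes if it is an OR, or to seven if it is a NOR;
- wires of slot $s+1$ to four further private bias nodes.

The spoke of a bias node is also a wire, with the same slot as that node's other wire.

Two special kinds of gate connect the circuit to the points.

- For each $0\le s<P$ and each line there is an *address gate* in layer $s$. It is an OR or NOR of at most two ordinary gates, and it feeds no gate. It has wires of slot $s$ to the points on its line. The line is *on* in slot $s$ when this gate outputs 1.
- For each odd $s<P$ there is a *collector* $c_s$ in layer $s+1$. It is an OR gate whose inputs are all the points.

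PADS. Pads are nodes without spokes. A pad of slot $s$ has wires of slot $s$ to all points. Each odd slot $s\le P-3$ has two pads, slot $P-1$ has fourteen, and slot 0 has none. Each nonzero even slot has 33 pads, which are also joined to one another by wires of that slot.

COMMANDS. All lines are on in slot $P-1$ of every period, so that all points fire in slot 0. In addition, the circuit issues one of the following commands in each period. Here $\{r,r'\}$ is a memory pair and $1\le v\le q$.

| Command | Lines that are on | Intended firing of points |
|---|---|---|
| idle | none | none |
| write$(r,r',v)$ | in slot $2v-2$, the eight through $r$ or $r'$ | $r$ and $r'$ in slot $2v-1$ |
| test$(r,r',v)$ | in slot $2v-1$, the four through $r$; in slot $2v$, three through $r'$ | $r$ in slot $2v$; $r'$ in slot $2v+1$ if and only if the pair has value $v$ |
| alarm | in slot $P-2$, all | all in slot $P-1$ |

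The *alarm time* is slot $P-1$ of the first period with an alarm command.

To specify the start, choose the memory values and the outputs of the gates of slot 0. Give each wire and memory pair its last link at the latest time $\le0$ in its slot. Let all points fire at time 0. Let each gate of slot $s$ fire at the latest time $\le0$ in slot $s+2$, and let the gates of slot 0 with output 1 fire at time 0.

**Lemma 3.2.** *Suppose the circuit, when evaluated correctly, issues commands as above. Then the following hold up to and including the alarm time.*

*(a) Each wire is linked exactly in its slot.*

*(b) A gate of slot $s$ fires in slot $s$ if and only if its output is 1. It always fires in slot $s+2$, and it fires in no other slot.*

*(c) Points fire in slot 0 and as listed in the table, and at no other time.*

*(d) A memory pair links in slot $2v$ when $v$ is written to it. Otherwise it links exactly $P$ steps after its last link.*

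*No live pair has a count in $[16,31]$ before the alarm time. At that time every memory pair has count 16.*

*Proof.* We use induction on time. Assume (a)–(d) so far, and compute the current count of each kind of live pair. By (d), memory pairs are linked only in nonzero even slots.

*Wires.* A wire at a pad of an even slot has count at least 32 in that slot and count 0 otherwise. A wire from a point to a collector or to a pad of an odd slot has no point as a common neighbor, since no memory pair is linked in odd slots. A wire from a point to an address gate has no point as a common neighbor, since points on a line do not form live pairs. In these last two cases, only $h$ can be a common neighbor. The same is true for wires between gates, because the circuit is layered and no such wire has both ends wired to points. Finally, a bias node has only two live pairs, so both have count at most 1. All these counts are neutral, which preserves (a).

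*Spokes of gates.* Consider a gate of slot $s$ before the alarm time. At most two of its inputs fire in slot $s-1$; for collectors this follows from (c). If $j$ inputs fire, the count is $3+j$ for OR and $7+j$ for NOR. It lies in $[4,7]$ exactly when the output should be 1, and is neutral otherwise.

In slot $s$ the gates that it feeds do not fire, since they fire only in slots $s+1$ and $s+3$. The count is therefore 0, or one of $0,1,m$ for an address gate. In slot $s+1$ the count is 4, and in all remaining slots it is 0. Because the gate fires in every slot $s+2$, its age can reach $P$ only in slot $s+1$. This preserves (b).

*Spokes of points.* The count at a point is the number of its lines that are on, plus the number of firing points currently linked to it. The second term vanishes except in slot $2v$ of a test. In that slot, $r'$ has count 4 if $\{r,r'\}$ is linked and count 3 otherwise. Every other point lies on at most one line through $r'$, and so has count at most 2.

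In all other slots, the points meant to fire next have count 4. Any other point lies on at most one line through each of $r$ and $r'$, and has count at most 2. The age can reach $P$ only in slot $P-1$. This preserves (c).

*Memory pairs.* No address gate is adjacent to both endpoints. Let $I$ indicate that both endpoints fire. The count is 1 in slot 0 and at least 33 in the other even slots. Counting pads, the collector and the hub, it is $3+I$ in odd slots $s\le P-3$ and $15+I$ in slot $P-1$. In an odd slot, $I=1$ only for a pair being written, or at the alarm time. This preserves (d) and proves the last two assertions. □

**Lemma 3.3.** *There is such a network on $n$ nodes with $N'=(1-o(1))N$ and a finite alarm time $\tau\ge q^{N'}$.*

*Proof.* Give every memory pair the value 1, and run the following program. A pointer moves through the pairs of points in a fixed order, issuing idle commands at pairs that are not memory pairs. At a memory pair, at most $q$ tests find its value $v$. If $v<q$, the program writes $v+1$ and returns the pointer to the beginning. If $v=q$, it writes 1 and advances the pointer. When the pointer passes the end, it issues the alarm. This is a base-$q$ counter, so it issues at least $q^{N'}$ commands.

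The program has $O(\log n)$ bits of state. Each bit of the next state is computable in time polynomial in $\log n$ from the current state and the collectors' outputs. So is each of the $4mP$ address bits for the next command. These functions therefore have a layered OR/NOR circuit of depth $\mathrm{polylog}\,n$ and size $m\,\mathrm{polylog}\,n$.

Place this circuit after layer $P$, and pad the number of layers to a multiple $L$ of $P$. One-input OR gates carry the state, the address bits and the collectors' outputs to the layers where they are needed. The cycle then runs $L/P$ copies of the program, spaced $P$ layers apart. Exactly one copy passes the address gates in each period, and it receives its own answer from the collectors. Initialize one copy to run the counter. Put the others in a fixed state that issues idle commands.

The network has $m^2+m\,\mathrm{polylog}\,n$ nodes. We can thus choose an odd $m=(1-o(1))\sqrt n$ and leave any unused nodes isolated. Lemma 3.2 completes the proof. □

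The dynamics are deterministic and symmetric. Replacing each edge by two opposite arcs therefore gives the same lower bound for directed graphs.

## 4. Lower Bound under Noise

A single wrong link can destroy the preceding counter. We now construct a counter that works when every link is close to a fair coin flip.

**Theorem 4.1** (Noisy links). *Fix $0<\delta<1/2$. Uniformly over $1\le T\le\exp(n/(\log n)^{131})$,*

$$R_T(\mathcal G_\delta)\ge(1-o(1))\delta^2 .$$

*This holds even if $g$ is known to be one of two functions $g_+,g_-$ of the count alone, which depend on $n$ and $\delta$ but not on $T$.*

*Proof.* The functions defined below differ only on a set of *alarm counts*, where $g_\pm=1/2\pm\delta$. Couple the two processes by using the same start and the same uniform random variables. By Lemmas 4.2 and 4.3, with probability $1-o(1)$ no alarm count occurs before time $T$, and $(1-o(1))N$ pairs have one at time $T$. On this event the observations agree, while the targets differ by $2\delta$ on these pairs. Averaging the two losses gives the bound. □

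We have not optimized the power of $\log n$. In the construction, certain nodes store one digit each in the densities of their links to large blocks. One node changes the count of another pair by at most 1, which is far below the noise. To read a digit, we accumulate this small effect over many steps in the links between two of the blocks.

AGENTS. We first describe an ideal computation by $M\le n$ agents. Each holds a distinct identifier in $\{1,\dots,M\}$, a private bit that is initially 0, and a copy of a pointer $j$ that is initially 1. Each also has a *port*, which normally holds 0.

In one phase, agent $j$ holds its bit $b$ on its port for more than $n$ steps. At the last of these steps all agents *listen*, and every port holds $b$ for the next step. Agent $j$ then flips its bit. Everyone resets $j$ to 1 if $b=0$, and increments $j$ if $b=1$. The agents halt when $j$ exceeds $M$. This takes at least $2^M$ phases.

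Each agent is a Turing machine using $O(\log n)$ space, including its timer. Comparisons and updates are made by full sweeps of the tape. Their timing therefore does not depend on private data, and the agents stay synchronized.

Encode this machine in the usual way as a nearest-neighbor cellular automaton with state $x\in\{0,\dots,Q-1\}^k$. Here $Q\ge2$ is an absolute constant, $k=\Theta(\log n)$, and the update rule may depend on the site. We arrange that:

- $x\ne0$ and $x_k=0$ at all times;
- $x_1\in\{0,1\}$ is the port, and $x_2$ instructs it to become 0, become 1, or listen;
- at the final step, each agent signals halting by putting the extra symbol $2kQ$ in site 2.

Write $x_t(r)$ for the state of agent $r$ in this ideal run, and let $U_t=\sum_r x_{t,1}(r)$.

ENCODING. Set

$$\eta=k^{-7},\qquad m=\lfloor n/k^2\rfloor,\qquad M=\lfloor\eta^8m\rfloor .$$

The nodes are the $M$ agents, blocks $B_1,\dots,B_k$ of size $m$, and $(1-o(1))n$ *bystanders*.

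For $0\le a\le k$ let $w_a=3Q^2(a+3ka^2)$. The sum $w_a+w_b$ determines $a+b$ and $a^2+b^2$, and hence the multiset $\{a,b\}$. Let $A$ be the symmetric tridiagonal $k\times k$ matrix with row sums $w_a$ in which $A_{a,a+1}$ is 1 for odd $a$ and $Q$ for even $a$. Since $A_{aa}\ge Q^2$, the number $(Ax)_a$ determines $x_a$ and its neighboring symbols whenever $x\in\{0,\dots,Q-1\}^k$.

We say that time $t$ is *correct* if $G_t$ is drawn with link probabilities $1/2+\beta_t(i,j)$, where

$$
\beta_t(i,j)=\begin{cases}
\eta A_{ab}&i\in B_a,\ j\in B_b,\ \{a,b\}\ne\{1,k\},\\
\xi_t(i,j)&i\in B_1,\ j\in B_k,\\
\eta^3x_{t,a}(i)&i\text{ an agent},\ j\in B_a,\\
0&\text{for all other unordered pairs,}
\end{cases}\tag{2}
$$

and $\xi_t$ is an array with $\|\xi_t\|_\infty\le3\eta^7$.

DECODING. Normalize a count $c$ as $u=(2/m)(c-(n-2)/4)$. Let $E_t$ denote expectation given the graphs before time $t$. At a correct time,

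$$E_tu_t(i,j)=\frac1m\sum_{z\ne i,j}\big(\beta_t(i,z)+\beta_t(j,z)+2\beta_t(i,z)\beta_t(j,z)\big).\tag{3}$$

The terms involving $\xi_t$ contribute $O(\eta^7)$. The agents $z$ and the two omitted endpoints contribute $O(\eta^8)$. Up to these errors, (3) equals the following number $F$.

| Pair | $F$ |
|---|---|
| $B_a$, $B_b$ | $\eta(w_a+w_b)+2\eta^2(A^2)_{ab}$ |
| $B_a$, node with state $x$ | $\eta w_a+\eta^3\sum_b x_b+2\eta^4(Ax)_a$ |
| nodes with states $x,x'$ | $\eta^3\sum_b(x_b+x'_b)+2\eta^6\langle x,x'\rangle$ |

Here a bystander is assigned the state 0. Each coefficient is a nonnegative integer of size $O(k^6)$, and so is less than $1/\eta$ for large $n$. The coefficients are therefore the digits of $F$ in base $1/\eta$.

Given any count $c$, round $u$ to the nearest multiple of $\eta^6$ and call the remainder $\rho$. If the rounded number lies in $[0,1)$, let $f_1,\dots,f_6$ be its digits. Whenever $u=F+O(\eta^7)$, this recovers the coefficients in the table.

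THE LINK FUNCTIONS. Put $\pi_a=1/2+\eta A_{aa}$ and

$$\gamma=\Big((m-1)(\pi_1+\pi_k)+\frac1{2\eta^4}\Big)^{-1},\qquad\lambda=\frac{\gamma}{2\eta^4}.$$

For large $n$ we have $1/(2m)\le\gamma\le2/m$ and $(1-\lambda)^n\le\eta$. Let $\mu$ be the expected count of a pair in $B_1\times B_k$ under (2) when $\xi_t=0$ and all ports hold 0.

Recover $\{a,b\}\subseteq\{0,\dots,k\}$ from $f_1=w_a+w_b$, and define $g_\pm(c)$ as follows.

1. If $a,b\ge1$ and $\{a,b\}\ne\{1,k\}$, output $1/2+\eta A_{ab}$.
2. If $\{a,b\}=\{1,k\}$, output $1/2+\gamma(c-\mu)$.
3. If $a\ge1$, $b=0$ and $0<f_3<2kQ$, recover the symbols at and beside site $a$ from $f_4$. Output $1/2+\eta^3x'_a$, where $x'_a$ is the updated symbol. For a listening port, use $x'_1=I\{\rho>\eta^7/2\}$.
4. If $a=b=0$ and $f_3\ge2kQ$, output $1/2+\delta$.
5. If all digits vanish and $\rho\ge\delta\eta^8$, output $1/2\pm\delta$. These are the alarm counts.

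In all other cases, including failed decoding, output $1/2$. Clip every output to $[1/2-\delta,1/2+\delta]$.

THE START. Along the ideal run define

$$y_{t+1}=(1-\lambda)y_t+\lambda\eta^7U_t,$$

beginning from 0. We have $U_t\le1$ except at the step after listening. Such a step adds at most $\lambda\eta^7M\le\eta^{11}$ to $y$, and these steps are more than $n$ apart. Also, $U_t=b$ for the $n$ steps before the agents listen for the bit $b$. Hence

$$0\le y_t\le2\eta^7\ \text{ always},\qquad |y_t-b\eta^7|\le2\eta^8\ \text{ when listening for }b.\tag{4}$$

Since $T\le2^M$ for large $n$, we can shift time so that the halting symbol appears at time $T-1$. Draw $G_0$ from (2) with $\xi_0\equiv y_0$, and let the earlier graphs be empty.

For the process driven by $g_+$, let $\nu_t(e)=\mathrm{cn}_t(e)-E_t\mathrm{cn}_t(e)$. Let $\bar\nu_t$ be its average over $B_1\times B_k$.

**Lemma 4.2.** *With probability $1-o(1)$, for all $0\le t\le T$ and all pairs $e$,*

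$$|\nu_t(e)|\le\frac{\eta^9m}2,\qquad\Big|\gamma\sum_{j=0}^{t-1}(1-\lambda)^j\,\bar\nu_{t-1-j}\Big|\le\eta^8.\tag{5}$$

*Proof.* Given the past, a count is a sum of $n-2$ independent Bernoulli variables. By Hoeffding's inequality, each instance of the first bound fails with probability at most $2\exp(-\eta^{18}m^2/(2n))$.

Given the past, $\bar\nu_t$ depends on at most $2mn$ independent links. Changing one of them changes it by at most $2/m$. The bounded differences inequality (McDiarmid, 1989) gives $E_te^{s\bar\nu_t}\le e^{s^2n/m}$ for all real $s$. By successive conditioning, the weighted sum in (5) has moment generating function at most $\exp(s^2\gamma^2n/(m\lambda))$. Each instance of the second bound thus fails with probability at most

$$2\exp\Big(-\frac{\eta^{16}m\lambda}{4\gamma^2n}\Big)\le2\exp\Big(-\frac{\eta^{12}m^2}{16n}\Big).$$

A union bound gives total failure probability $O(Tn^2)\exp(-\Omega(n/k^{130}))=o(1)$. □

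**Lemma 4.3.** *For large $n$, if (5) holds, then times $0,\dots,T-1$ are correct and have no alarm counts. At time $T$, every pair of bystanders has an alarm count.*

*Proof.* We prove by induction that each time $t\le T-1$ is correct and satisfies

$$\|\xi_t-y_t\|_\infty\le2\eta^8.\tag{6}$$

Both statements hold at time 0. Suppose they hold through time $t<T-1$. By (3) and (5), all digits have been decoded correctly so far. Only pairs of bystanders have all digits zero. For them (3) is exactly 0, so $|\rho|\le\eta^9<\delta\eta^8$ and no alarm count occurs. The rules now give (2) at time $t+1$, provided that we verify listening and the bound on $\xi_{t+1}$.

*Listening.* Take an agent $r$ and a node $v\in B_1$. Since $x_k=0$, the contribution of $\xi_t$ to (3) is exactly $m^{-1}\sum_{w\in B_k}\xi_t(v,w)$. By (4)–(6), the remainder for this pair is $\rho=b\eta^7+O(\eta^8)$. Rule 3 therefore returns $b$ for every such pair.

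*The array $\xi$.* For $v\in B_1$ and $w\in B_k$, summing over possible common neighbors gives

$$E_t\mathrm{cn}_t(v,w)=\mu+\pi_1\sum_{v'\ne v}\xi_t(v',w)+\pi_k\sum_{w'\ne w}\xi_t(v,w')+\tfrac12\eta^3U_t .$$

Consider the walk on $B_1\times B_k$ that changes its first coordinate with probability $\pi_1/(\pi_1+\pi_k)$ and its second otherwise, choosing uniformly among the other values. Its transition matrix $W$ is doubly stochastic. Before clipping, rule 2 reads

$$\xi_{t+1}=(1-\lambda)W\xi_t+\lambda\eta^7U_t+\gamma\nu_t .$$

Subtracting the recursion for $y$ and iterating,

$$\xi_{t+1}-y_{t+1}=\gamma\sum_{j=0}^{t}(1-\lambda)^jW^j\nu_{t-j}.\tag{7}$$

In two steps, the walk reaches each state that differs from its origin in both coordinates with probability at least $0.49/(m-1)^2$. Any two origins share at least $(m-2)^2$ such states. Any two rows of $W^2$ thus overlap in mass at least $1/3$. Consequently $W^2$ shrinks the difference between the maximum and minimum of an array by a factor of at most $2/3$. Since $W$ preserves averages,

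$$\|W^j\nu_s-\bar\nu_s\|_\infty\le(2/3)^{\lfloor j/2\rfloor}\eta^9m .$$

By (5), the right side of (7) is at most $\eta^8+6\gamma\eta^9m\le2\eta^8$ in absolute value. This proves (6). With (4), it gives $\|\xi_{t+1}\|_\infty\le3\eta^7$, so no clipping occurs and the induction is complete.

At time $T-1$, decoding is again correct and there is no alarm count. Every agent now holds the halting symbol. By rule 4, links between agents and bystanders in $G_T$ have probability $1/2+\delta$. All other links at bystanders have probability $1/2$. A pair of bystanders therefore has

$$E_Tu_T=2M(\delta+\delta^2)/m=(2-o(1))(\delta+\delta^2)\eta^8 .$$

Its deviation from this mean is at most $\eta^9$, so rule 5 applies. □

## 5. Uniform Consistency of the Frequency Estimator

Let $\hat g_e$ be the average of $Y_{t+1}(e')$ over all $0\le t<T$ and all $e'$ with $\psi_t(e')=\psi_T(e)$. Set it to $1/2$ if there are none. This is the pairwise kernel estimator of Sarkar et al. with the kernel replaced by the indicator of an exact match.

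**Theorem 5.1** (Upper bounds). *There are constants $c$ and $c_\delta$ such that, for large $n$, the frequency estimator has risk at most $3/n$ in each of the following cases:*

*(a) $g\in\mathcal G_{\rm bin}$, the start is arbitrary, and $T\ge(p+1)^N\exp(cn\log^2n\log p)$;*

*(b) $g\in\mathcal G_\delta$, the start is arbitrary, and $T\ge\exp(c_\delta n)$;*

*(c) $g\in\mathcal G_{\rm bin}$, the process is stationary, and $T\ge\exp(c\log^2n\log p)$.*

*Proof.* Let $\Gamma$ be the number of possible contexts, and put $J=\lceil n\log(2n\Gamma)\rceil$. Let $\mathcal B_e$ be the event that fewer than $J$ observations enter $\hat g_e$. By Lemma 5.2, it suffices to show $\Pr(\mathcal B_e)\le1/n$.

(a) There are $S=O(\log n\log p)$ binned feature values and at most $D=n^{4S}$ datacubes, so $\Gamma\le SD$. Let $Z_t$ consist of all the exact ages and all $n$ datacubes at time $t$. The ages determine $G_t$ and all pair features. Together with $G_{t+1}$, they determine $Z_{t+1}$. Thus $Z_t$ is a Markov chain with at most $K=(p+1)^ND^n$ states, and it determines every context.

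We use Proposition 1.1 of Norris et al. (2017). It states that in a Markov chain with $K'$ states, started anywhere, the first visit to a given state occurs exactly at time $T>K'$ with probability at most $K'/T$. The bound is trivial for smaller $T\ge1$.

On $\mathcal B_e$, there are a context $\psi$ and a number $j\le J$ such that $e$ has context $\psi$ for the $j$th time at time $T$. Augment $Z_t$ with the number of such occurrences so far, and merge the states where it reaches $j$. The event becomes a first visit in a chain with at most $KJ+1$ states. Hence $\Pr(\mathcal B_e)\le\Gamma J(KJ+1)/T$, which proves (a).

(b) Here $\Gamma\le n(p+1)$. Divide time into blocks of $p$ steps. We can force any given age of $e$ at the end of a block by prescribing its $p$ link indicators. We can also force any given count by prescribing the $2(n-2)$ other links at its endpoints in the last step. Every context therefore occurs in each block with conditional probability at least $\alpha=(1/2-\delta)^{2n+p}$. Splitting the blocks into $J$ groups gives

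$$\Pr(\mathcal B_e)\le\Gamma J(1-\alpha)^{\lfloor(T-1)/(pJ)\rfloor},$$

which proves (b).

(c) Fix $\psi$. Let $a_t$ be the probability that $e$ has context $\psi$ at time $t$ and had it fewer than $J$ times during $[0,t)$. Then $\sum_ta_t\le J$. By stationarity, $a_t$ is nonincreasing. Thus $\Pr(\mathcal B_e)\le\Gamma J/T$, which proves (c). □

**Lemma 5.2.** *For every pair $e$, $\ E(\hat g_e-g(\psi_T(e)))^2\le2/n+\Pr(\mathcal B_e)$.*

*Proof.* Attach to each context $\psi$ an independent sequence of independent $\mathrm{Bernoulli}(g(\psi))$ variables. Generate each link from the next unused entry of the sequence for its context, ordering links by time and then by pair. This produces the correct law, and $\hat g_e$ is the mean of an initial segment of one sequence.

By Hoeffding's inequality, the probability that some initial segment of length at least $J$ has a mean with error above $n^{-1/2}$ is at most

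$$\Gamma\sum_{j\ge J}2e^{-2j/n}\le2n\Gamma e^{-2J/n}\le1/n .$$

Outside this event and $\mathcal B_e$, the squared error is at most $1/n$. It is always at most 1. □

Theorems 3.1, 4.1 and 5.1 together give our main conclusion.

**Corollary 5.3.** *For $8\le p\le\log n$ and fixed $0<\delta<1/2$,*

$$q^{(1-o(1))N}\le T^*(\mathcal G_{\rm bin})\le(p+1)^{(1+o(1))N},\qquad\log T^*(\mathcal G_\delta)=n^{1+o(1)}.$$

*If also $p\to\infty$, then $\log T^*(\mathcal G_{\rm bin})=(1+o(1))\binom n2\log p$.*

## 6. Related Work

The relevant literature falls into two groups: statistical guarantees for dependent data, and computation by network dynamics.

STATISTICAL GUARANTEES. The model, features and estimator come from Sarkar et al. (2012). Their longer paper (2014) adds weak convergence under a smoothness assumption. Our hard link functions are constant in the datacube, so no smoothness requirement on that argument excludes them. Chang et al. (2024) analyze parametric autoregressive networks without stationarity. They assume that the observed trajectory carries enough information about every parameter, which fails in our examples.

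For stationary chains on $K$ states, Han et al. (2021) show that the optimal prediction risk in Kullback–Leibler divergence is of order $(K^2/T)\log(T/K^2)$ when $3\le K\le O(\sqrt T)$. Norris et al. (2017) supply the hitting-time bound in Section 5, which Hao et al. (2018) had already applied to prediction. Norris et al. also note that a chain moving along a path can reach a new state at a late, predictable time. This is the elementary mechanism behind our lower bounds. In their example each state has its own freely chosen transition law. Our contribution is to realize paths of nearly the greatest possible length, on the logarithmic scale, when all pairs share one rule that sees only two features.

COMPUTATION BY NETWORKS. The closest constructions are those of Kipouridis & Tsichlas (2019) and Kipouridis et al. (2021). They prove that deterministic threshold dynamics on graphs are Turing complete. Their rules use both the number of common neighbors and the number of edges among them, and each simulated cell has its own gadget of nodes. This stores $O(n)$ bits on $n$ nodes, whereas Section 3 stores $(1-o(1))N\log_2q$ bits.

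Representing a symbol by a large bundle of noisy bits goes back to von Neumann (1956), and Section 4 uses that idea. Triangle-based dynamics are also known to show bistability (Grindrod et al., 2012) and exponentially slow mixing (Bhamidi et al., 2008). Slow mixing alone does not give our bounds, since Theorem 5.1(c) holds however slowly the chain mixes.

## 7. Conclusions

With an arbitrary start, uniformly accurate prediction in the binned datacube model needs $\exp(\Theta(n^2\log p))$ snapshots. The constant in the exponent is determined as $p$ grows, and exact-match frequencies attain it, so no other kernel or estimator can improve it. For link functions of exact pair features that are bounded away from 0 and 1, the exponent is $n$ up to logarithmic factors.

These are worst-case statements about a prescribed time, and the hard start depends on that time. They do not say that errors are frequent along one run. They show that a useful finite-sample form of the consistency theorem must restrict the start, restrict the link function further, or average over time. The exact base of the exponential for fixed $p$ remains open, as does the case of binned features under constant noise.
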